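# Time complexity of rendezvous for fast agents with limited-range communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum time rendezvous when communication, rather than motion, is the bottleneck. We consider $n$ synchronous first order agents whose initial disk graph is connected. They have identifiers and a common compass, know $n$, may randomize, and exchange messages of unrestricted size, but they sense only relative positions. Suppose that the input bound is at least $n$ times the communication range, so that a centralized law needs one step. We prove that the optimal worst-case expected rendezvous time is $\Theta(\log n/\log\log n)$ in the plane and $\Theta(\log n)$ in every fixed dimension $d\ge3$. The lower bounds hold for every law in this model and every input bound. For $d\ge 3$ we also determine the order of the optimal time for all input bounds.

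## I. Introduction

A robotic network is slowed down by two constraints: agents move at most $r_{\rm ctr}$ per step, and they communicate only within distance $r_{\rm cmm}$. Notarstefano and Bullo [1] posed minimum time rendezvous as an optimization problem under both constraints. They studied the limit $r_{\rm ctr}\to0^+$, in which the second constraint becomes negligible. In this paper we ask how much time the communication constraint costs by itself. Equivalently, we ask how many communication rounds are needed when agents can travel far between rounds.

Rendezvous with limited range goes back to the circumcenter algorithm of Ando and coworkers [2]. Time complexity for robotic networks is formalized in [3]. The circumcenter algorithm needs $\Theta(n^2)$ rounds [4], and a broad class of memoryless laws needs time quadratic in the initial diameter [5]. Linear time is achieved in [6] with one common axis, and in [7] with local communication on random configurations. In [2] and [4]–[7] a move is at most of the order of the range, so the time cannot be sublinear in the diameter. Logarithmic time is optimal in the actively dynamic networks of [8], where a new link can only join nodes at distance two. That lower bound does not apply to robots, which can meet strangers by searching for them. We are not aware of an earlier sublogarithmic rendezvous law, or of a superconstant lower bound that survives unbounded speed.

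Our main result is that searching helps in the plane, by exactly a factor of order $\log\log n$, and that it does not help in higher dimension. We work with randomized agents that know $n$ and have no absolute positioning. For $r_{\rm ctr}\ge n\,r_{\rm cmm}$, the time complexity of rendezvous is $\Theta(\log n/\log\log n)$ for $d=2$ and $\Theta(\log n)$ for $d\ge3$.

The planar law uses the fact that a connected set of bounded length is nearly straight at most places and scales. This is Jones's traveling salesman theorem [9]. The planar lower bound must account for chance meetings, and also for the information carried by a meeting that fails to occur. We handle both with the polynomial method, used for parallel computation in [10], together with a choice of minimal sensitive blocks as in [11]. Our logarithmic law adapts random-mate contraction [12] and size-controlled merging [13].

Section II introduces the model and states the main theorem. Section III contains the logarithmic law and the lower bound for $d\ge3$. Sections IV and V prove the lower and the upper bound in the plane. Section VI draws the conclusions.

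## II. Preliminary developments

### A. Notation

Logarithms are in base two, $I=\{1,\dots,n\}$ and $L=\lceil\log n\rceil$. The letter $C$, and the constants in $O$, $\Omega$ and $\Theta$, depend at most on $d$. We assume that $n$ is sufficiently large. We normalize $r_{\rm cmm}=1$ and write $v=r_{\rm ctr}\in(0,\infty]$.

### B. Modeling a network with relative sensing

Agent $i\in I$ moves in $\mathbb R^d$ according to
$$p^{[i]}(t+1)=p^{[i]}(t)+u^{[i]}(t),\qquad \|u^{[i]}(t)\|_2\le v .$$
We call $p^{[i]}(0)$ its *home*.

**Definition II.1 (Control and communication law).** Each agent has logic variables $w^{[i]}$, initialized as a function of $i$, $n$ and a random seed. At each time, agent $i$ receives the identifier, the logic variables and the relative position $p^{[j]}-p^{[i]}$ of every agent $j$ within distance $1$. It then updates $w^{[i]}$ and computes $u^{[i]}$ from $w^{[i]}$. All maps are Borel and are defined for any set of senders. $\square$

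This is the model of [1] with randomization added and absolute positions removed. The laws of [1] commute with translations, so they do not need absolute positions. With absolute positions and $v=\infty$ the problem is trivial, since everybody can go to the origin. Our agents can still remember and communicate locations, by adding up their own inputs.

Our lower bounds allow a shared seed. Our laws use only private randomness.

### C. The rendezvous task and its time complexity

The *rendezvous time* is the first time from which all agents occupy a common point. Let $\operatorname{TC}_d(n,v)$ be the infimum over laws of the worst-case expected rendezvous time. The worst case is taken over initial configurations with connected disk graph.

**Theorem II.2 (Time complexity of rendezvous).** The following statements hold, with constants independent of $v$.

1. For $d\ge3$ and all $v$, $\operatorname{TC}_d(n,v)\in\Theta(n/v+\log n)$.
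2. For $d=2$ and all $v$, $\operatorname{TC}_2(n,v)$ is in $\Omega(n/v+\log n/\log\log n)$ and in $O(n/v+\log n)$.
3. For $d=2$ and $v\ge n$, $\operatorname{TC}_2(n,v)\in\Theta(\log n/\log\log n)$. $\square$

A straight chain with unit spacing needs time $(n-1)/(2v)$. The rest of the theorem follows from Theorems III.1, III.3, IV.1 and V.1.

**Remark II.3.** Suppose that messages and measurements are exchanged only at times that the law fixes in advance. Then, for *every* $v>0$, the optimal expected number of exchanges is $\Theta(\log n/\log\log n)$ for $d=2$ and $\Theta(\log n)$ for $d\ge3$. Indeed, any such law is a law with $v=\infty$ whose steps are the exchanges. Conversely, one exchange every $\lceil n/v\rceil$ steps simulates input bound $n$. $\square$

## III. Rendezvous in logarithmic time

### A. A law for all dimensions and input bounds

The agents are partitioned into teams, initially singletons. Each team has an *anchor*, the home of one of its members, where it meets. Phase $s=0,1,\dots$ uses the threshold $\ell_s=\min\{(5/4)^s,n\}$.

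> *[Informal description]* A team with more than $\ell_s$ members is a host. Every other team is a host or a guest according to a fair coin. All agents go home, exchange their role and anchor with their neighbors, and return. A guest that has found a host moves to the anchor of one such host and joins it. A team with $n$ members stops.

**Theorem III.1 (Logarithmic law).** For all $d$ and $v$, this law achieves rendezvous in expected time $O(n/v+\log n)$. $\square$

*Proof.* Teams are connected in the initial graph, and a guest has at most $\ell_s$ members. By induction, every home is within $\min\{5(5/4)^s,n\}$ of its anchor in phase $s$. So $O(1+\ell_s/v)$ steps suffice for that phase.

Let $X_s+1$ be the number of teams. If $X_s>0$, each team of size at most $\ell_s$ disappears with probability at least $1/4$. At most $n/\ell_s$ teams are larger. Hence
$$\mathbb E X_{s+1}\le\tfrac34\,\mathbb E X_s+\frac{n}{4\ell_s}.$$
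This gives $\mathbb EX_s\le5n(4/5)^s$ up to the first phase with $\ell_s=n$, which is reached in time $O(n/v+\log n)$. Afterwards $\mathbb EX_s$ shrinks by a factor $3/4$ per phase. So the expected number of further phases is $O(1)$. ∎

### B. A random chain

Both lower bounds use the same configuration. A *block* is a set $\{a2^u+1,\dots,(a+1)2^u\}$ with $a\ge0$ and $0\le u\le L$. For each block $B$, let $\xi_B$ be uniform in the ball of radius $1/(L+1)$ about the origin, independently. The *random chain* is defined by
$$p^{[i+1]}(0)-p^{[i]}(0)=\sum_{B\ni i}\xi_B .$$
Consecutive agents are within distance $1$, so the disk graph is connected.

It suffices to prove lower bounds for deterministic laws on the random chain. For a randomized law, we condition on the seed and then average.

**Lemma III.2 (Offsets).** Let $I_1<\dots<I_\nu$ be intervals of identifiers, with $g_a\ge1$ identifiers between $I_a$ and $I_{a+1}$. Let $z_a$ be the initial position of the first agent of $I_{a+1}$ relative to the first agent of $I_a$. There is a conditioning that fixes the relative initial positions inside each interval, and under which $(z_1,\dots,z_{\nu-1})$ has density at most $\prod_a(CL/g_a)^d$. $\square$

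*Proof.* The $a$th gap contains a block $B_a$ with $|B_a|\ge g_a/4$. Condition on all variables except the $\xi_{B_a}$. Then $z_a$ is a constant plus $|B_a|\xi_{B_a}$. ∎

### C. Lower bound in dimension at least three

**Theorem III.3.** For $d\ge3$, every law needs time $\frac16\log n-O(1)$ on the random chain, with probability $1-o(1)$. $\square$

*Proof.* Let $K_t=4^tn^{2/3}$. Consider the modified evolution that discards, at time $t$, all messages between agents with $|i-j|>K_t$. In it, the displacement of agent $i$ up to time $t$ depends only on the relative initial positions of the agents $j$ with $|i-j|\le K_t/3$.

By Lemma III.2, two agents with $|i-j|=m>K_t$ are therefore within distance $1$ at time $t$ with probability at most $(CL/m)^d$. The sum over $t\le L$ and over all such pairs is $O(L^{d+1}n^{1-2(d-1)/3})=o(1)$.

If none of these events occurs, the modified evolution is the true one. Agents $1$ and $n$ are then apart as long as $K_t<n-1$. ∎

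## IV. Lower bound in the plane

For $d=2$ the sum in the last proof is large, so distant agents may meet. We show that such meetings are too sparse to be of much use.

**Theorem IV.1.** For $d=2$, every law needs time $\Omega(\log n/\log\log n)$ on the random chain, with probability at least $1-1/n$. $\square$

Before the proof we introduce some notation and two lemmas.

### A. Sub-networks and monomials

For a power of two $k\le n$, the *$k$-cells* are the nonempty intersections of $I$ with blocks of size $k$. Given a set $S$ of cells, let $E(S)$ be the evolution in which only the agents of $S$ are present, starting from their homes. Let $V_i(t)$ be the pair $(p^{[i]}(t),w^{[i]}(t))$ in $E(S)$, or "absent". For a fixed configuration, $V_i(t)$ is a function of $S$.

Join two cells of $S$ if agents from them are within distance $1$ at some time $t\le L$ in $E(S)$. This defines the *components* of $S$. For $J\subset I$, a function $g(S)$ is *$J$-local* if it does not change when a component containing no agent of $J$ is deleted from $S$.

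For a real function $g$ and disjoint sets of cells $X$ and $Y$, let
$$\partial_Yg(X)=\sum_{S\subset Y}(-1)^{|Y\setminus S|}g(X\cup S).$$
We call $Y$ a *monomial* of $g$ if $\partial_Yg(\emptyset)\ne0$. These are the monomials of the multilinear polynomial representing $g$. We use the following standard facts.

- A monomial of a sum is a monomial of one of its terms. A monomial of a product is a union of monomials of its factors.
- $\partial_Yg$ is not identically zero if and only if some monomial contains $Y$.
- If $g$ vanishes whenever a certain cell is absent, then every monomial contains that cell.
- If $g$ is restricted to unions of larger cells, each new monomial is the set of larger cells meeting some old monomial.

**Lemma IV.2 (Halving).** Let $R_1,R_2,\dots$ be finitely many functions on a set $D$ with $|D|\le2^m$. Every real function of $(R_1,R_2,\dots)$ is, on $D$, a linear combination of products of at most $m$ indicators $\mathbf 1[R_j=y]$. $\square$

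*Proof.* The case $m=0$ is trivial. For $m>0$, let $y_j$ be a most frequent value of $R_j$. Let $h_0$ be the value of the given function $h$ at $(y_1,y_2,\dots)$, chosen arbitrarily if it is undefined. Then
$$h=h_0+\sum_j\sum_{y\ne y_j}\mathbf 1[R_j=y]\,(h-h_0)\prod_{j'<j}\mathbf 1[R_{j'}=y_{j'}].$$
Each set $\{R_j=y\}$ with $y\ne y_j$ has at most $2^{m-1}$ points. Apply the induction hypothesis on these sets. ∎

### B. The spread of a monomial

For $x\in X\subset I$, let $\gamma_X(x)$ be the distance from $x$ to the next element of $X$, or $n$ if $x$ is the last one. The *spread* of $X$ is
$$\sigma_k(X)=\sum_{x\in X}\log\big(2+\gamma_X(x)/k\big).$$
It is subadditive and at least $|X|$. It is monotone in $X$, because $2+a+b\le(2+a)(2+b)$.

For a set of cells we use their first identifiers. If $Y$ is the set of $k$-cells meeting $J$, a comparison of the gaps gives
$$\sigma_k(Y)\le2\sigma_k(J),\qquad \sigma_k(J)\le\sigma_k(Y)+2|J|.\tag{1}$$

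**Lemma IV.3 (Monomials are clustered).** There is $\lambda\in\Theta(\log L)$ such that the following holds with probability at least $1-1/n$. For every $k$, every $J$, every $J$-local $g$, and every monomial $Z$ of $g$ consisting of at most $L^3$ $k$-cells,
$$\sigma_k(Z)\le\lambda|Z|+4\sigma_k(J)+L.\tag{2}$$

*Proof.* Let $M=|Z|\ge1$, and let $\hat J$ be the set of cells of $Z$ that meet $J$.

*Step 1: a certificate.* Put $X_1=\emptyset$ and $Z_1=Z$, so that $\partial_{Z_1}g(X_1)\ne0$. Suppose that $Z_a\neq\emptyset$ and $\partial_{Z_a}g(X_a)\ne0$. Choose a minimal $Y_a\subset Z_a$ with $g(X_a\cup Y_a)\ne g(X_a)$, and put $S_a=X_a\cup Y_a$. By locality and minimality:

$(*)$ every component of $S_a$ that is contained in $Y_a$ has a cell in $\hat J$.

Put $Z_{a+1}=Z_a\setminus Y_a$. The number $\partial_{Z_a}g(X_a)$ is a signed sum of the numbers $\partial_{Z_{a+1}}g(X_a\cup A)$ over $A\subset Y_a$. Choose $A$ with a nonzero term, set $X_{a+1}=X_a\cup A$, and continue until $Z$ is exhausted.

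For given $Z$, there are at most $(2M)^M$ possible sequences $(X_a,Y_a)_a$. Property $(*)$ does not involve $g$.

*Step 2: probability of a certificate.* Fix $Z$, $\hat J$ and one such sequence. Split $Z$ into maximal runs of consecutive cells, say $\nu$ of them, and condition as in Lemma III.2. We bound the volume of the set of offsets in $(\mathbb R^2)^{\nu-1}$ that arise from the chain and satisfy $(*)$ for all $a$.

Start with each run as a separate group. Go through $a=1,2,\dots$ and, for each $a$, through $t=0,\dots,L$. Whenever two agents in different groups are within distance $1$ at time $t$ in $E(S_a)$, merge their groups.

At that moment, different groups have not interacted before time $t$ in $E(S_a)$. The displacements of the two agents therefore depend only on offsets inside their own groups. So the merge confines the relative translation of the two groups to a unit disk, whose center is determined by those internal offsets. The merge is specified by $a$, $t$ and the two agents, which gives at most $M(L+1)(Mk)^2$ choices.

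By $(*)$ and induction on $a$, every group now contains a cell of $\hat J$. Next, go through the pairs of consecutive cells of $\hat J$ and merge their groups if they differ. Cells at identifier distance $\gamma$ have their first homes within distance $\gamma$. So such a merge confines a relative translation to a disk of area $\pi k^2(\gamma/k)^2$. Each pair is used at most once.

There are $\nu-1$ merges in all. For a fixed list of merges, the relative translations are volume-preserving coordinates on the offsets, and each disk depends only on earlier coordinates. Apply Fubini's theorem and sum over the lists. Since $M\le L^3$, the volume is at most
$$(L^Ck^2)^{\nu-1}\prod_{x\in\hat J\text{ not last}}\big(2+\gamma_{\hat J}(x)/k\big)^2 .$$

Consecutive cells of $Z$ in different runs are separated by $\gamma-k\ge\gamma/2$ identifiers. Consecutive cells in the same run have $2+\gamma/k=3$. By Lemma III.2, the density of the offsets is at most
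$$L^{CM}k^{-2(\nu-1)}\prod_{x\in Z\text{ not last}}\big(2+\gamma_Z(x)/k\big)^{-2}.$$
Multiply the two bounds and sum over the sequences. The probability that $(Z,\hat J)$ admits a certificate is at most
$$L^{CM}\,2^{-2\sigma_k(Z)+2\sigma_k(\hat J)}.$$

*Step 3: union bound.* If (2) fails, then (1) gives $\sigma_k(Z)-2\sigma_k(\hat J)>\lambda M+L$. The last probability is then at most $L^{CM}2^{-\sigma_k(Z)-\lambda M-L}$. Summing over the last cell and over the gaps,
$$\sum_{|Z|=M}2^{-\sigma_k(Z)}\le\Big(\sum_{a=1}^n\frac1{2+a}\Big)^{M-1}\le L^M .$$
There are at most $2^M$ choices of $\hat J$ and $L+1$ choices of $k$. The total failure probability is at most
$$(L+1)2^{-L}\sum_{M\ge1}\big(2L^{C+1}2^{-\lambda}\big)^M,$$
which is at most $1/n$ for $\lambda=(C+4)\log L$. ∎

### C. Proof of Theorem IV.1

Fix a configuration for which the conclusion of Lemma IV.3 holds. Let
$$q=\lceil40\cdot366\,\lambda\rceil,\qquad k_t=2^{qt},\qquad c_t(X)=\sigma_{k_t}(X)+q|X| .$$
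The cost $c_t$ is monotone and subadditive, and each element contributes at most $2L$ to it. We prove the following for all $t$ with $k_t\le\sqrt n$.

$(H_t)$ For every $J$ and every real function $g$ of $(V_i(t))_{i\in J}$, each monomial $Y$ of $g$ over $k_t$-cells satisfies $c_t(Y)\le366\,c_t(J)$.

For $t=0$, the monomials are subsets of $J$. Now assume $(H_t)$, and write $k=k_t$ and $K=k_{t+1}\le\sqrt n$.

*Reduction to small $J$.* It suffices to show that $c_{t+1}(J)\le5L$ implies $c_{t+1}(Y)\le122L$.

Indeed, any nonempty $J$ has $c_{t+1}(J)\ge L/2$, because of its last element. Cut $J$ into consecutive parts, closing a part as soon as its contributions add up to $L$. There are at most $3c_{t+1}(J)/L$ parts, and each has cost at most $5L$ on its own. The function $g$ is a sum of products of functions of the individual parts. So $(H_{t+1})$ follows by subadditivity.

*Choice of a few senders.* Suppose that $c_{t+1}(J)\le5L$ and that some monomial of $g$ has cost above $122L$. Let $Y'$ be a minimal subset of it with cost above $122L$. Then $|Y'|\le122L+1$, and $\partial_{Y'}g(X)\ne0$ for some $X$.

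For $j\in I$, let $R_j=V_j(t)$ if $j$ is present and within distance $1$ of a present agent of $J$ at time $t$. Otherwise let $R_j$ be null. Each $R_j$ is $J$-local, and $g$ is a function of all the $R_j$.

Apply Lemma IV.2 on $D=\{X\cup S:S\subset Y'\}$. Rewrite each indicator of a null value as one minus the indicators of the other values. We obtain a product
$$g'=\prod_{j\in J'}\mathbf 1[R_j=y_j],\qquad |J'|\le|Y'|,$$
with all $y_j$ non-null and $\partial_{Y'}g'(X)\ne0$.

Hence $g'$ has a monomial $Y''\supset Y'$ over $K$-cells. This monomial contains the cell of every agent in $J'$. It is the set of $K$-cells meeting some monomial $Z$ of $g'$ over $k$-cells. Put $c=c_{t+1}(Y'')$, so that $c>122L$.

*An upper bound on $|Z|$.* We have $\sigma_k(A)\le\sigma_K(A)+q|A|$ for every set $A$. Thus $\sigma_k(J)\le5L$ and $c_t(J)\le10L$. By (1) and $|J'|\le|Y''|$,
$$c_t(J')\le\sigma_K(Y'')+(2q+2)|Y''|\le3c .$$
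Since $g'$ is a function of $(V_i(t))_{i\in J\cup J'}$, hypothesis $(H_t)$ gives
$$q|Z|\le c_t(Z)\le366\,\big(10L+c_t(J')\big)\le366\,(10L+3c).\tag{3}$$
Also $c_t(J')\le2L|J'|=O(L^2)$, so $|Z|\le L^3$.

*A lower bound on $\sigma_k(Z)$.* Split $Y''$ into the even-numbered and the odd-numbered $K$-cells. In one class, choose a $k$-cell of $Z$ inside each $K$-cell. A gap $\gamma$ of the class yields a gap of at least $\gamma/2$ between the chosen cells. For $\gamma\ge K$,
$$\log\Big(2+\frac{\gamma}{2k}\Big)\ge q-1+\log\frac\gamma K\ge\frac12\Big(q+\log\Big(2+\frac\gamma K\Big)\Big).$$
Each class therefore has cost at most $2\sigma_k(Z)$, and so $c\le4\sigma_k(Z)$.

*Conclusion.* Since $g'$ is $J$-local, (2) and (3) give
$$c\le4\lambda|Z|+84L\le\tfrac1{10}(10L+3c)+84L .$$
Thus $c<122L$, a contradiction. This proves $(H_{t+1})$.

Finally, we may assume that agent $1$ records whom it hears. Suppose that all agents coincide at a time $t$ with $k_{t+1}\le\sqrt n$. Consider the indicator that agent $1$ hears all other agents at time $t$. It is a function of $V_1(t+1)$, and it is nonzero exactly when all cells are present. So the set of all cells is a monomial. Then $(H_{t+1})$ gives $\sqrt n\le366\cdot2L$, which is false. The rendezvous time is therefore at least $(\log n)/(2q)-1$. ∎

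## V. A sublogarithmic control and communication law in the plane

**Theorem V.1.** For $d=2$ and $v\ge n$, there is a law that achieves rendezvous almost surely, in expected time $O(\log n/\log\log n)$. $\square$

Let $\Gamma$ be the largest power of two with $\Gamma^{32}\le L$, and let $H=L/\log\Gamma$. Then
$$\Gamma^{31}\le H\le L\le\Gamma^{33},\qquad H\in\Theta(\log n/\log\log n).$$
All waypoints will be within distance $O(n)$ of the homes. Moving to a waypoint and exchanging messages there thus takes $O(1)$ steps. We call this a *round*.

> *[Informal description]* Some agents stay at home and mark the configuration. The others form teams. A team traces the configuration far beyond its own size, which is cheap where the configuration is nearly straight. It leaves beacons along the trace and merges with teams whose beacons it meets. Typical teams grow by a power of $\Gamma$ in $O(1)$ rounds. A team holding half of the moving agents then maps the whole configuration and announces a meeting point.

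| Stage | Goal | Rounds |
|---|---|---|
| 0 | Form stations and initial teams | $O(\log L\,\log^*n)$ |
| 1 | Grow the teams by surveys and beacons | $O(H)$ |
| 2 | Unite the large teams | $O(\Gamma^{10})$ |
| 3 | Map the configuration and announce the meeting point | $O(H)$ |

### A. Stations, teams and rough squares

Suppose that each node of a network with distinct identifiers in $I$ selects one neighbor. The graph of selected edges can be properly 3-colored in $O(\log^*n)$ rounds [14], [15]. Let the unmatched nodes of each color, in turn, propose to their selected neighbors, and let each unmatched recipient accept one proposal. In the resulting matching, every node is matched or has selected a matched node.

Stage 0 first applies this procedure to the initial graph. Each matched pair is a *station*. One member, the *keeper*, stays at its home, called a *site*. The other member is a *runner*. Unmatched agents stay at home and act only as relays.

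Let $N$ be the number of stations. Every agent is within two hops of a keeper. Hence the stations form a connected graph if keepers within five hops are declared adjacent.

A *team* is a set of stations, and its size is their number. Its runners pool their information at an anchor, which is one of its sites. Adjacent teams can communicate in $O(1)$ rounds by sending their runners home.

Now apply the matching procedure to the teams, starting from single stations. Matched teams merge, and each unmatched team joins the team it selected. This doubles the minimum size unless a single team remains. After $O(\log\Gamma)$ repetitions, either all teams have size at least $\Gamma^{211}$ or there is only one team. A single team that is smaller than this skips Stages 1 and 2.

The *footprint* $\mathcal F$ is the union of the closed disks of radius $3$ about the sites. It is path connected, and its diameter satisfies $\Delta\le\min\{5N+6,n+5\}$. The sites are joined by a tree of length at most $5N$. Hence $\mathcal F$ meets $O(N/\rho)$ squares of any grid of side $\rho\in[1,80N]$.

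In $O(1)$ rounds, a runner can find all sites within distance $4$ of a given point. So in $O(1)$ rounds, $k$ runners can *scan* arcs and segments of total length $k$, each of length at least $1$. Scanning means determining their intersection with $\mathcal F$.

Fix any translate of the dyadic grid. Squares are closed, and "the square of a point" is chosen by a fixed tie-breaking rule. We write $aQ$ for the concentric dilation of $Q$ by the factor $a$. Let $\theta=\Gamma^{-10}/4$. A square $Q$ of side $\rho$ is *rough* if no strip of width $\theta\rho$ contains $\mathcal F\cap9Q$.

**Lemma V.2 (Few rough squares).** The rough squares of side at least $\Gamma^{11}$ have total side length $O(\Gamma^{20}N)$. $\square$

*Proof.* Jones's theorem [9] states that every connected compact planar set $P$ of finite length satisfies
$$\sum_{Q\text{ dyadic}}\beta(Q)^2\operatorname{side}(Q)\le C\operatorname{length}(P).$$
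Here $\beta(Q)\operatorname{side}(Q)$ is the width of the thinnest strip containing $P\cap3Q$.

Let $P$ be the tree above. If $Q$ is rough and $\rho\ge\Gamma^{11}$, then $P\cap11Q$ lies in no strip of width $\theta\rho/2$. So the ancestor $Q'$ of $Q$ with side $8\rho$ has $\beta(Q')\ge\theta/16$. Each $Q'$ arises from at most $64$ squares $Q$. ∎

### B. Surveys and beacons

A team has *level* $k$, a power of $\Gamma$, if its size lies in $[k,\Gamma k)$. It is a *founding team* if it is an initial team, or if it has just been formed from teams of lower levels. Founding teams of the same level are disjoint. Every team contains a founding team of its own level.

A founding team of level $k$ sets $r=k/\Gamma^{200}$ and lets $x$ be its site of least identifier. It starts one *survey* for each radius
$$R=\Gamma^jk\le n+5,\qquad -1\le j\le37 .$$
It works on these surveys with its own runners, for as long as the team containing it has level $k$.

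A survey starts from the point $x$ at scale $R$. A point $z$ at scale $\rho>r$ is replaced by $\Gamma/4$ points at scale $\rho/\Gamma$, as follows.

1. Scan the circle of radius $\rho/\Gamma^5$ about $z$, and choose a point $z'\in\mathcal F$ on it.
2. On each circle of radius $2i\rho/\Gamma$ about $z$, for $1\le i\le\Gamma/4$, scan the two arcs of length $\rho/\Gamma^5$ centered on the line $zz'$.
3. Scan the whole of each of these circles whose two arcs miss $\mathcal F$.
4. Keep one point of $\mathcal F$ from each of the $\Gamma/4$ circles.

All choices follow a fixed rule that commutes with translations. The survey is abandoned if a whole circle misses $\mathcal F$. The points at scale $r$ are its *landmarks*.

For a square $Q$ of side $R$, let $\omega(Q)$ be the total side length of the rough squares in $3Q$ whose side is one of $\Gamma r,\Gamma^2r,\dots,R$.

**Lemma V.3 (Surveys).** If $R\le\Delta$, the survey is not abandoned. It has between $4^{-237}R/r$ and $R/r$ landmarks. They lie in distinct squares of side $r$, at distance less than $R$ from $x$. If $Q$ is the square of side $R$ of $x$, the total length scanned is
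$$O\big(\min\{\Gamma R,\ R/\Gamma^4+\Gamma\omega(Q)\}\big).$$

*Proof.* Every circle has radius at most $\Delta/2$ and is centered in the connected set $\mathcal F$, so it meets $\mathcal F$. There are at most $237$ refinement steps. Each new point is within $\rho/2$ of its parent. By induction, the points at scale $\rho$ are $2\rho$-separated and number at most $R/\rho$. This gives the claims on the landmarks.

For one point $z$, steps 1 and 2 scan length $O(\rho/\Gamma^4)$, and step 3 scans length $O(\Gamma\rho)$.

Suppose that the square of side $\rho$ of $z$ is not rough, and consider a strip that witnesses this. Let $y\in\mathcal F$ satisfy $\rho/\Gamma^5\le\|y-z\|\le\rho/2$. The line $zy$ makes an angle of at most $2\theta\Gamma^5$ with the strip. It thus makes an angle of at most $4\theta\Gamma^5=\Gamma^{-5}$ with $zz'$. So step 2 finds a point on every circle, and step 3 is not needed.

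Each rough square contains at most one point of its own scale. Summing over the scales gives the length bound. ∎

Stage 1 consists of $T=C_1H$ *phases* of $O(1)$ rounds each, where the constant $C_1$ is fixed in Lemma V.6. In each phase, every running survey scans up to length $k$. The scans of a survey fall into a bounded number of successive batches. So there is an absolute constant $\tau_0$ with the following property: if the minimum in Lemma V.3 is at most $2\tau k$, with $\tau\ge1$, then the survey is completed within $\tau_0\tau$ phases.

When a survey is completed, each landmark is *selected* independently with probability $\Gamma^{-72}$. If more than $2\Gamma^{165}$ landmarks are selected, the survey is discarded. Otherwise each selected landmark receives a *beacon*. This is a set of at most $7r$ runners of the founding team, with posts at spacing at most $1$ on the circle of radius $r$ about the landmark.

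Every phase has one round in which all beacon runners stand at their posts, whatever team they now belong to. If two beacons of the same level have landmarks in the same square of side $r$, their circles intersect. The two beacons then meet in every phase.

There are enough runners for this. A founding team uses at most $39\cdot14\,k/\Gamma^{35}\le k/\Gamma^{34}$ runners for its beacons. There are at most $\Gamma^{33}$ levels. So the founding teams contained in a given founding team, itself included, use at most a fraction $1/\Gamma$ of its runners.

Order the completed surveys with the same $k$ and $R$ by completion time, breaking ties by identifier. For a given survey, call a square of side $r$ *saturated* if it contains landmarks of at least $\Gamma^2$ earlier surveys. The survey is *poor* if at least half of its landmarks lie in unsaturated squares.

Each square is unsaturated for at most $\Gamma^2$ of the surveys that use it. Therefore, for given $k$ and $R$,
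$$\#\{\text{poor surveys with all landmarks in a given family of }M\text{ squares}\}=O(\Gamma^2Mr/R).\tag{4}$$

**Lemma V.4 (Beacons meet).** With probability $1-o(1)$, no survey is discarded, and the beacons of every completed survey that is not poor meet those of $\Gamma^2$ other founding teams of its level. $\square$

*Proof.* There are $O(nL)$ triples $(x,k,R)$. Each is used at most once, and its landmarks are determined by the configuration. We may therefore toss its selection coins in advance. Every failure below has probability at most $\exp(-\Gamma^{50})\le n^{-3}$ by the Chernoff bound, so a union bound applies.

A survey has at most $\Gamma^{237}$ landmarks, which bounds the probability of discarding it.

Fix a triple. It has at least $\Gamma^{198}$ landmarks. Call the square of a selected landmark *watched*. The set of squares that are saturated when this survey is completed does not depend on its own coins. So, barring a failure, either the survey is poor or at least $\Gamma^{126}/4$ watched squares are saturated.

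Now condition on its coins, and go through the earlier surveys in order. For each of them, inspect its coins in watched squares one at a time until one succeeds. The inspected coins form an initial segment of an independent sequence with success probability $\Gamma^{-72}$. Each success is a meeting with a new founding team.

Suppose that there are fewer than $\Gamma^2$ successes. Then every watched saturated square contains a landmark of a survey that had no success, and the coin of that landmark was inspected. So the first $\Gamma^{126}/4$ terms of the sequence contain fewer than $\Gamma^2$ successes, although their mean number is $\Gamma^{54}/4$. This is the last failure to exclude. ∎

### C. Growth of the teams

Two teams are *linked* if beacons of theirs meet. A team of size $m$ is *large* if $m\ge\Delta/\Gamma^5$. It is *ready* if its linked teams of size at least $m/\Gamma$ have total size at least $\Gamma m/2$. These two notions are used only in the analysis.

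Assume the event of Lemma V.4. Suppose that a team of level $k$ and size $m$ contains a founding team of level $k$ with a completed survey that is not poor. Then it is ready. Indeed, the founding teams met have total size at least $\Gamma^2k>\Gamma m$, and each has size at least $k>m/\Gamma$.

Call a pair (station, phase) *idle* if the team of that station is neither large nor ready in that phase.

**Lemma V.5 (Little idle time).** On the event of Lemma V.4 there are $O(NH)$ idle pairs. For large $n$, the constant does not depend on $C_1$. $\square$

*Proof.* There are $O(H)$ levels. So $O(NH)$ pairs involve a station that has been at its current level for fewer than $\tau_0$ phases.

For any other idle pair, the team contains a founding team $A$ of its level $k$ that is at least $\tau_0$ phases old. All completed surveys of $A$ are poor. Its age lies in $[\tau_0\tau,\tau_0\Gamma\tau)$ for some $\tau=\Gamma^j$ with $0\le j\le33$. Charge the pair to $(A,\tau)$. Each $(A,\tau)$ receives $O(\Gamma^2\tau k)$ charges.

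First consider a level with $\Gamma^{37}k\le\Delta$, and fix $\tau$. Put $R=\Gamma^4\tau k$ and $R'=\tau k/\Gamma$. Let $Q$ be the square of side $R$ of the site from which $A$ surveys.

*Case 1: $\omega(Q)\le R/\Gamma^5$.* The survey of radius $R$ has been completed, so it is poor. By (4) with $M=O(N/r)$, there are $O(N/(\Gamma^2\tau k))$ such teams $A$. They receive $O(N)$ charges.

*Case 2: $\omega(Q)>R/\Gamma^5$.* The survey of radius $R'$ has been completed, so it is poor. Its landmarks lie in $3Q$.

When a square of side $\rho$ is cut into $\Gamma^2$ subsquares, $\mathcal F$ meets only $O(\Gamma)$ of them unless the square is rough. Apply this at most $237$ times. The number of squares of side $r$ in $3Q$ that meet $\mathcal F$ is
$$O\big((R+\Gamma\omega(Q))/r\big)=O\big(\Gamma^5\omega(Q)/r\big).$$
Let $W_k$ be the total side length of the rough squares with side in $[\Gamma r,\Gamma^{37}k]$. Then $\sum_Q\omega(Q)\le9W_k$. By (4), there are $O(\Gamma^7W_k/R')$ teams $A$ in this case. They receive $O(\Gamma^{10}W_k)$ charges.

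Lemma V.2 gives $\sum_kW_k=O(\Gamma^{20}N)$. Summing over $k$ and $\tau$, these levels contribute $O(NH+\Gamma^{30}N)=O(NH)$ idle pairs.

At most $33$ further levels contain teams that are not large, and they satisfy $\Gamma^5k\le\Delta$. At such a level, the survey of radius $\Gamma^5k$ is completed within $\tau_0\Gamma^6$ phases. By (4), it is poor for $O(N/(\Gamma^3k))$ founding teams. At any time, the teams of level $k$ containing these have $O(N/\Gamma^2)$ stations. So these levels contribute $O(\Gamma^6N+TN/\Gamma^2)=O(NH)$ idle pairs. ∎

It remains to specify how teams merge. In each phase, every team is independently a host or a guest with probability $1/2$. A host of size $m$ draws the *weight* $mU^{-3/4}$, with $U$ uniform on $(0,1)$. Beacon runners announce the role, weight and anchor of their team. A guest joins its linked host of largest weight, provided that this weight is at least its own size.

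**Lemma V.6 (Large teams).** For a suitable absolute constant $C_1$, with probability at least $3/4$, at least half of the stations are in large teams at the end of Stage 1. $\square$

*Proof.* Let $\Phi=\sum m\log m$, where the sum is over the sizes of the teams. Then $0\le\Phi\le NL$.

Consider one phase. Give each new team the weight of its host. A guest that joins nobody gets its size as weight. Let $\Lambda$ be the sum of these weights. Since $\mathbb E\,U^{-3/4}=4$, we have $\mathbb E\Lambda\le4N$. By the log-sum inequality,
$$\Phi_{\rm new}-\Phi\ge\sum_{\text{stations}}\log\frac{\text{weight of the new team}}{\text{size of the old team}}-N\log\frac\Lambda N .$$
Every term of the sum is nonnegative. By Jensen's inequality, $\mathbb E\log(\Lambda/N)\le2$.

Take a ready team of size $m$, and put $y=\Gamma^{1/4}m$. A linked team of size $m_i$ is a host of weight at least $y$ with probability $\frac12\min\{1,(m_i/y)^{4/3}\}$. Readiness gives
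$$\sum_i(m_i/y)^{4/3}\ge\Gamma^{1/3}/2\ge1 .$$
So, with probability at least $\frac12(1-e^{-1/2})>\frac16$, the ready team joins a host of weight at least $y$. Therefore
$$\mathbb E[\Phi_{\rm new}-\Phi]\ge\frac{\log\Gamma}{24}\,\mathbb E\,\#\{\text{stations in ready teams}\}-2N .$$

Sum over the phases and add the idle pairs. The expected number of pairs (station, phase) whose team is not large is at most
$$24NH+\frac{48NT}{\log\Gamma}+O(NH)+o(NT).$$
This is at most $NT/8$ for a large constant $C_1$ and large $n$. A station in a large team remains in one. So at the end, at most $N/8$ stations are outside large teams in expectation. Markov's inequality completes the proof. ∎

### D. Completing the rendezvous

*Stage 2.* A team of size $m$ considers the horizontal and the vertical segment centered at its anchor, each of half-length $\min\{\Gamma^5m,n+5\}$. It cuts each segment into $8\Gamma^5$ pieces of length at most $m/4$. For every pair $(a,b)$ there is one round in which it occupies horizontal piece $a$ and vertical piece $b$, at spacing at most $1$.

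The horizontal segment of any large team crosses the vertical segment of any other. So all large teams meet one another.

Each team then moves to the anchor of the largest team among itself and those it has met, with ties broken by identifier. Teams at the same place unite. On the event of Lemma V.6, this creates a team of size at least $N/2$.

**Lemma V.7 (Mapping).** A team of size $m\ge N/2$ can find all sites in $O(H)$ rounds. The procedure does not require $N$ to be known, and a team of any size that completes it has found all sites. $\square$

*Proof.* The team starts from a square centered at its anchor, whose side is a power of two in $[40m,80m)$. It scans the boundary and gives up if the boundary meets $\mathcal F$. This does not happen when $m\ge N/2$. We apply Lemma V.2 to the dyadic grid generated by this square.

At scale $\rho$, the team knows the squares that meet $\mathcal F$ and has scanned their boundaries. While $\rho>\Gamma^{12}$, it passes to scale $\rho/\Gamma$ by treating each such square $Q$ as follows.

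1. Choose a known point $z\in\mathcal F\cap Q$, either on $\partial Q$ or at the anchor. Scan the circle of radius $\rho$ about $z$ for a point $z'\in\mathcal F$.
2. Let $\mathcal C$ be the family of subsquares within distance $\rho/\Gamma$ of the line $zz'$. Scan their boundaries.
3. Scan the boundaries of all subsquares if $z'$ does not exist, or if $\partial Q$ or a boundary from step 2 has a point of $\mathcal F$ at distance at least $\rho/\Gamma$ from the line.

Suppose that a subsquare outside $\mathcal C$ contains a point of $\mathcal F$. Follow a path in $\mathcal F$ from that point to $z$, and stop when it first meets $\partial Q$ or a member of $\mathcal C$. The stopping point lies on a scanned boundary, at distance at least $\rho/\Gamma$ from the line. So step 3 is triggered.

Hence the boundary of every subsquare that meets $\mathcal F$ is scanned. A subsquare meets $\mathcal F$ exactly when its boundary does or when it contains the anchor. The invariant is thus preserved.

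Steps 1 and 2 scan length $O(\rho)$ per square, hence $O(N)$ per scale. Step 3 scans length $O(\Gamma\rho)$, and it occurs in only two situations.

- If $z'$ exists, then $Q$ is rough, since otherwise $\mathcal F\cap Q$ lies within $3\theta\rho<\rho/\Gamma$ of the line. By Lemma V.2, these squares cost $O(\Gamma^{21}N)$ in total.
- If $z'$ does not exist, then $\mathcal F$ meets only $O(1)$ squares of that scale. These scales cost $O(\Gamma N)$ in total.

Once $\rho\le\Gamma^{12}$, the team scans the remaining squares row by row at unit spacing. This costs $O(\Gamma^{12}N)$ and reveals all sites. There are $O(H)$ scales. With $m\ge N/2$ runners, the number of rounds is $O(H+\Gamma^{21})=O(H)$. ∎

*Proof of Theorem V.1.* In Stage 3 every team runs the mapping procedure for the time allowed by Lemma V.7. A team that finishes knows $N$. If it has at least $N/2$ runners, it visits all keepers in two rounds and announces the site of least identifier.

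The runners then return home, the announcement is relayed for two hops, and all agents move to the announced site and stop. If no announcement was made, every agent notices the silence and the law restarts.

One attempt takes $O(H)$ steps and succeeds with probability at least $3/4$. The expected time is therefore $O(H)$. ∎

**Remark V.8.** We have not optimized the exponents of $\Gamma$. The law beats that of Theorem III.1 only for extremely large $n$. Its role is to show that Theorem IV.1 is sharp. $\square$

## VI. Conclusions

We have determined the time that limited-range communication costs when motion is fast, for randomized agents with relative sensing, known $n$ and unrestricted messages. It is $\Theta(\log n/\log\log n)$ in the plane and $\Theta(\log n)$ in every higher dimension.

For $d\ge3$ our bounds match for all input bounds. For $d=2$ they match when $v\ge n$ or $v\le n/\log n$. In the window between these values they differ by at most a factor $O(\log\log n)$. Closing this window remains open. So do the case $d=1$, and the question whether deterministic laws or laws with short messages can attain the planar bound.
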